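# The Optimal Trade-off between Degree and Convergence for Decentralized SGD with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the communication graph according to the data can speed up Decentralized Stochastic Gradient Descent (D-SGD), but it has not been known by how much. We determine the minimax iteration complexity of D-SGD over all sequences of topologies with given in-degree and out-degree, for convex and non-convex objectives, up to absolute constants in the rate and in the degrees. The answer depends on the spectrum of the gradient covariance. Data-independent topologies with $d$ neighbors can only divide the heterogeneity by $d$. Learned topologies can also cancel its $d$ principal directions, up to an explicit out-degree term, and no topology does better. We attain the bound with an algorithm that sees only $2d+1$ random projections of one gradient per node and, in the convex case, changes the graph logarithmically many times. In particular, $O(K)$ in-neighbors remove any label skew over $K$ classes exactly. When the graph is recomputed at every iteration it cancels sampling noise as well. For exponentially decaying spectra, $O(\log n)$ in-neighbors then give the rate of centralized SGD on $n$ nodes at every accuracy.

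## 1 Introduction

In decentralized learning, $n$ nodes holding different data train a common model by exchanging parameters with a few neighbors. In D-SGD (Lian et al., 2017; Koloskova et al., 2020), each node alternates a stochastic gradient step with an averaging step. Sparse graphs make these iterations cheap, but they let the local models drift apart, especially when the data are heterogeneous.

Le Bars et al. (2023) bounded this effect by the *neighborhood heterogeneity*, the mean squared distance between the gradient averaged over a neighborhood and the global gradient. They proposed to learn a sparse graph that makes it small. This raises the question of **how fast D-SGD can be made with a given number of neighbors**.

Their results leave that question open. Their Frank–Wolfe algorithm requires label skew with known class proportions. Its guarantee with $d$ neighbors is of order $1/d$, which an average of $d$ random permutation matrices achieves without looking at the data. There is also no lower bound limiting what a better graph, or a sequence of graphs, could do.

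Our first contribution answers the question. We introduce the *residual heterogeneity*, an explicit function of the degrees and of the eigenvalues of the gradient covariance. We prove matching upper and lower bounds for topologies that ignore the data, topologies that depend on the local distributions, and topologies that also depend on the current samples. The lower bounds cover directed, weighted, random, time-varying and adaptive graphs.

Our second contribution is the algorithm that attains these bounds. It builds a sparse mixing matrix whose neighborhoods all reproduce the global averages of prescribed features, and which averages every other direction as well as a random graph does. A short Gaussian sketch of one stochastic gradient per node supplies the features. The method therefore needs no labels and no model of the heterogeneity, and it leaves the D-SGD update unchanged.

## 2 Related Work

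**Data-independent topologies.** Exponential graphs (Ying et al., 2021) and EquiTopo (Song et al., 2022) mix quickly with few neighbors. By drawing a new random $d$-regular graph at each iteration, de Vos et al. (2023) divide both noise and heterogeneity by $d$ and obtain $O(n^3/d^2)$ transient iterations. We show that this is optimal among data-independent topologies.

**Data-dependent topologies.** D-Cliques (Bellet et al., 2022) and STL-FW (Le Bars et al., 2023) balance class proportions, and Cox et al. (2026) adapt the graph during training. Dandi et al. (2022) periodically optimize the weights of a fixed graph from Gaussian sketches of the gradients. We take from them the use of sketches, the periodic updates, and the product with a well-connected matrix. To our knowledge, earlier work neither proves that a learned sparse graph improves on the order $1/d$ for general data, nor gives a lower bound over all graphs of a given degree.

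**Other analyses and algorithms.** The behavior of D-SGD on a *given* graph is studied by Pu et al. (2019), Vogels et al. (2022), Takezawa et al. (2026) and Versini et al. (2026). Gradient tracking (Koloskova et al., 2021) and accelerated methods (Kluger et al., 2026) change the update rule. Our lower bounds concern D-SGD and do not apply to them.

**Balancing and quadrature.** Our construction uses iterated rounding (Beck and Fiala, 1981), with the random steps of Bansal and Garg (2017) and Bansal (2019). It drops constraints progressively, as the cube method does (Deville and Tillé, 2004). Related tools are used for experimental design (Harshaw et al., 2024), thinning by repeated halving (Dwivedi and Mackey, 2024) and example ordering (Lu et al., 2022).

One row of a mixing matrix is a quadrature rule with positive weights, and eigenvalue-tail bounds are known for a single such rule (Hayakawa et al., 2022; Neumayer et al., 2026). We need $n$ rules that together give each node the same weight, respect an out-degree budget, and are computed from noisy and outdated gradients.

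## 3 Preliminaries

**Problem setting.** The nodes minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^q$, where $f_i(\theta)=\mathbb E\,F_i(\theta,Z_i)$. A *mixing matrix* is a nonnegative $n\times n$ matrix whose rows and columns sum to one. Its in-degree and out-degree are the largest numbers of nonzero entries in a row and in a column. As in Le Bars et al. (2023), any two nodes may be linked. We write $J=\frac1n\mathbf 1\mathbf 1^\top$, and $|M|^2=\frac1n\|M\|_F^2$ for a matrix with $n$ rows. The letters $c$ and $C$ denote positive absolute constants.

**Decentralized SGD.** All nodes start from $\theta^0$ and, with independent samples $Z_i^t$, iterate

$$\theta_i^{t+1}=\sum_{j=1}^n W^t_{ij}\big(\theta_j^t-\eta_t\nabla F_j(\theta_j^t,Z_j^t)\big).$$

We set $\bar\theta^t=\frac1n\sum_i\theta_i^t$. We distinguish three levels of information for the mixing matrices.

- *Oblivious:* the sequence $(W^t)$ is independent of the problem and of the samples.
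- *Data-aware:* $W^t$ may depend on the problem and on the past, but is chosen before $Z^t$ is drawn.
- *Sample-aware:* $W^t$ may also depend on $Z^t$.

**General assumptions.** The following two assumptions hold throughout.

**Assumption 1** (Smoothness). Each $\nabla F_i(\cdot,z)$ is $L$-Lipschitz.

**Assumption 2** (Bounded variance). For all $i$ and $\theta$, $\mathbb E\|\nabla F_i(\theta,Z_i)-\nabla f_i(\theta)\|^2\le\sigma_i^2$, where $\frac1n\sum_i\sigma_i^2\le\sigma^2$.

In the *convex case*, each $F_i(\cdot,z)$ is convex, $f$ has a minimizer $\theta^\star$ with $\|\theta^0-\theta^\star\|^2\le r_0$, and $\mathrm{err}_t=\mathbb E f(\bar\theta^t)-f(\theta^\star)$. In the *non-convex case*, $f(\theta^0)-\inf f\le f_0$ and $\mathrm{err}_t=\mathbb E\|\nabla f(\bar\theta^t)\|^2$.

## 4 Joint Effect of Degree and Data Spectrum

### 4.1 Residual Heterogeneity

The usual heterogeneity assumption bounds the trace of a covariance matrix. We keep track of its eigenvalues. Below, $\lambda$ and $\nu$ are nonincreasing, nonnegative sequences with finitely many nonzero terms, and $B\in(0,\infty]$. The conditions are required only at $\theta^\star$ in the convex case, and at every $\theta$ in the non-convex case. The eigenvectors are unknown and may vary with $\theta$.

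**Assumption 3** (Heterogeneity spectrum). The vectors $g_i=\nabla f_i(\theta)-\nabla f(\theta)$ have norm at most $B$, and the $k$-th eigenvalue of $\frac1n\sum_i g_ig_i^\top$ is at most $\lambda_k$. We take $\lambda_k=0$ for $k>n$.

**Assumption 4** (Gradient spectrum). The vectors $\hat g_i=\nabla F_i(\theta,Z_i)-\nabla f(\theta)$ have norm at most $B$ almost surely, and the $k$-th eigenvalue of $\frac1n\sum_i\mathbb E\,\hat g_i\hat g_i^\top$ is at most $\nu_k$.

Fix an in-degree budget $d\in\{1,\dots,n\}$ and an out-degree budget $D\in\{d,\dots,n\}\cup\{\infty\}$. The *residual heterogeneity* is

$$\Psi(\lambda)=\frac1d\sum_{k>d}\lambda_k+\sum_{k\le d}\min\Big\{\frac{\lambda_k}{D},\frac{B^2}{D^2}\Big\},\tag{1}$$

where the second sum is zero if $D=\infty$. The first term comes from the directions that $d$ neighbors are too few to cancel. The second comes from rare nodes, whose data can reach only $D$ neighborhoods.

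**Example 1.** Let $\lambda_k=B^2/K$ for $k\le K$, and $\lambda_k=0$ otherwise. For $d\le K/2$, $\Psi$ is of order $B^2/d$. For $d\ge K$, it equals $KB^2/D^2$, which vanishes when $D=\infty$.

### 4.2 Convergence Analysis

Each level of information has its own value of $\tau$.

| Level | Assumption | $\tau^2$ |
|---|---|---|
| Oblivious | 3 | $\big(\sigma^2+\sum_k\lambda_k\big)/d$ |
| Data-aware | 3 | $\sigma^2/d+\Psi(\lambda)$ |
| Sample-aware | 4 | $\Psi(\nu)$ |

For an accuracy $\varepsilon>0$, define

$$T^\star=\Big(\frac{\sigma^2}{n\varepsilon^2}+\frac{\sqrt L\,\tau}{\varepsilon^{3/2}}+\frac L\varepsilon\Big)r_0\quad\text{(convex)},\qquad T^\star=\Big(\frac{\sigma^2}{n\varepsilon^2}+\frac{\tau}{\varepsilon^{3/2}}+\frac1\varepsilon\Big)Lf_0\quad\text{(non-convex)}.\tag{2}$$

**Theorem 1** (Upper bound). *At each level, Algorithm 2 uses mixing matrices of in-degree at most $Cd$ and out-degree at most $CD$. With a suitable constant stepsize,*

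$$\frac1T\sum_{t<T}\mathrm{err}_t\le\varepsilon\qquad\text{for } T=\lceil CT^\star\rceil.$$

*At the data-aware level, it computes at most $2+\log_2T$ topologies in the convex case, and $O(1+nLf_0/\sigma^2)$ topologies in the non-convex case.*

**Theorem 2** (Lower bound). *Let $d\ge8$. Suppose that $\sum_k\lambda_k\le B^2$ at the first two levels, and that $\sigma^2=\sum_k\nu_k\le B^2$ at the third. Let $\varepsilon\le Lr_0/256$ in the convex case and $\varepsilon\le Lf_0/64$ in the non-convex case.*

*At each level there is a problem satisfying the assumptions with the following property. Take any mixing matrices of that level, each with at most $nd/8$ nonzero entries and out-degree at most $D/2$. Take any deterministic stepsizes in $(0,2/L]$, nonincreasing in the convex case and constant in the non-convex case. Then*

$$\mathrm{err}_t>\varepsilon\qquad\text{for all } t<cT^\star.$$

*At the oblivious level the problem is random, and $\mathrm{err}_t$ includes the expectation over it.*

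The proofs are in Appendices B and C.

**Analysis and comparison to prior results.** The two theorems match up to constant factors in $T$, $d$ and $D$. Le Bars et al. (2023) use a single budget $D=d$. In that case, when $\sum_k\lambda_k\le B^2$,

$$\Psi(\lambda)=\sum_k\min\{\lambda_k/d,\ B^2/d^2\}.$$

Multiplying $d$ by a constant changes this by a constant factor. Hence, for every maximum degree between an absolute constant and $n/8$, the minimax complexity is $\Theta(T^\star)$.

Theorem 2 restricts only the *average* in-degree. The case $D=\infty$ therefore also gives the optimal use of a total budget of order $nd$ messages per iteration.

The rates (2) have the form obtained by Le Bars et al. (2023), with a constant spectral gap. Our theorems identify the best value of $\tau$ that a degree budget allows. The first row of the table is the rate of de Vos et al. (2023). The second row removes the leading directions of heterogeneity, and the third also removes the leading directions of the noise.

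## 5 Learning the Topology

### 5.1 Balanced Mixing Matrices

Let $\Phi\in\mathbb R^{n\times\ell}$ hold $\ell\ge1$ features per node, with columns $\varphi_1,\dots,\varphi_\ell$, and let $\varphi_0=\mathbf 1$. Let $P_k$ be the orthogonal projection onto the span of $\varphi_0,\dots,\varphi_k$. For a matrix $M$ with $n$ rows, set $\rho_k(M)=|(I-P_k)M|^2$, and let $\mathrm{rad}(M)$ be the largest row norm of $(I-J)M$.

**Theorem 3.** *For $s\in\{1,2,\dots,\infty\}$, Algorithm 1 returns a random mixing matrix $W$ with the following properties.*

1. *Its in-degree is at most $C\ell$ and its out-degree is at most $C\ell s$.*
2. *$\|W-J\|_{\rm op}\le1/2$, and each column of $W-J$ has squared norm at most $1/\ell$.*
3. *For every fixed $M$ and every $0\le k\le\ell$,*

$$\mathbb E|(W-J)M|^2\le\frac{\rho_\ell(M)}{\ell}+\frac{\rho_k(M)}{\ell s}+\frac{k\,\mathrm{rad}(M)^2}{(\ell s)^2}.\tag{3}$$

The algorithm does not know $M$. With $s=\infty$, the part of $M$ explained by the features is cancelled exactly, and the mean square of the rest is divided by $\ell$. This is why noisy and outdated features suffice.

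The construction repeatedly halves the population of nodes into *blocks* $a\in[0,1]^n$, of mass $m(a)=\sum_ja_j$. A few nodes may be shared between the two halves. The parameter $s$ limits the number of blocks that contain a given node.

For a point of a box, call a coordinate *alive* if it lies strictly inside its interval. Consider a nonempty set $A$ of alive coordinates and at most $|A|/2$ linear forms. A *balancing step* is a centered random move that:

- changes only the coordinates in $A$ and preserves the forms;
- stays in the box and sends at least one coordinate of $A$ to an endpoint;
- has a covariance matrix $U$ with $U\preceq2\,\mathrm{diag}(U)$.

Lemma 1 constructs such a step.

We also fix a mixing matrix $Q$ with degrees at most $C$ and $\|Q-J\|_{\rm op}\le1/2$. For all $n$ above an absolute constant, Alon (2021) constructs a $16$-regular graph whose nontrivial eigenvalues have modulus at most $8$, and we use its normalized adjacency matrix. For smaller $n$ we use $Q=J$.

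**Algorithm 1: $\mathrm{Balance}(\Phi,s)$**

1. Set $h=\ell+2$. If $n<2h$, return $J$. Otherwise let $R$ be the integer with $2h\le n/2^R<4h$, and start from the single block $\mathbf 1$.
2. Repeat $R$ times: replace each block $a$ by $x$ and $a-x$, where $x$ is computed as follows.
   - **(a) Split.** Start from $x=a/2$ in the box $\prod_j[0,a_j]$. While at least $2h$ coordinates are alive, take a balancing step on $2h$ of them. Preserve $\langle x,\varphi_0\rangle,\dots,\langle x,\varphi_\ell\rangle$ and $\sum_{j:a_j>0}x_j/a_j$.
   - **(b) Round**, if $s<\infty$. Replace the box by $\prod_j\big[\lfloor sx_j\rfloor/s,\lceil sx_j\rceil/s\big]$. While the set $A$ of alive coordinates is nonempty, take a balancing step on $A$. Preserve $\langle x,\varphi_k\rangle$ for $0\le k<\lfloor|A|/2\rfloor$.
3. Tile $[0,n]$ with intervals of lengths $m(a)$, one for each final block. Let $o_{ia}$ be the length of the overlap of $[i-1,i]$ with the interval of $a$. Set $W^\circ_{ij}=\sum_ao_{ia}\,a_j/m(a)$.
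4. Return $W=QW^\circ$.

The algorithm takes $O(n\log n)$ balancing steps, each of which solves a semidefinite feasibility problem of dimension $O(\ell)$. The product in step 4 is formed in advance, so D-SGD still performs one exchange of models per iteration.

### 5.2 Learning from Gradient Sketches

To *design from* a matrix $\widehat M\in\mathbb R^{n\times q}$ means to draw a new standard Gaussian matrix $\Omega\in\mathbb R^{q\times(2d+1)}$ and run $\mathrm{Balance}(\widehat M\Omega,\lceil D/d\rceil)$. With a shared seed, each node sends $2d+1$ numbers to the party that computes the topology, whatever the dimension $q$. These numbers play the role of the class proportions in STL-FW.

**Algorithm 2: D-SGD with balanced topologies**

Run D-SGD with a constant stepsize $\eta\le1/(100L)$ and the following matrices.

- **Oblivious.** At each iteration, draw $W^t$ from $\mathrm{Balance}(0_{n\times(2d+1)},1)$.
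- **Data-aware.** Keep one matrix for a whole epoch. Design it from the rows $\nabla F_i(\theta_i^u,Z_i')$, where the $Z_i'$ are fresh samples and $u$ is a probe time.
  - In the convex case, the epochs are $\{0\},\{1\},\{2,3\},\{4,\dots,7\},\dots$ The probe time is uniform in the preceding epoch, and is $0$ for the first epoch.
  - In the non-convex case, the epochs have length $N=\lfloor(100\eta L)^{-2}\rfloor$. The probe time is the first time of the epoch.
- **Sample-aware.** At each iteration, design $W^t$ from the rows $\nabla F_i(\theta_i^t,Z_i^t)$.

The quantities $\lambda$, $\nu$, $B$ and $\sigma$ enter only through the choice of $\eta$.

## 6 Applications

### 6.1 Label Skew

Under label skew, $f_i=\sum_{k\le K}\Pi_{ik}f^{(k)}$, where $f^{(k)}$ is the risk on class $k$ and row $i$ of $\Pi$ holds the class proportions of node $i$.

**Corollary 1.** *For every $n$ and every $\Pi$:*

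1. *One fixed topology of in-degree $O(K)$ satisfies $\sum_jW_{ij}\nabla f_j(\theta)=\nabla f(\theta)$ for all $i$ and $\theta$. On it, D-SGD has the rates (2) with $\tau^2=\sigma^2/K$, without any bound on heterogeneity.*
2. *For $d\ge K$, there is a topology with in-degree and out-degree $O(d)$, with $\|W-J\|_{\rm op}\le1/2$, and with $|(W-J)\Pi|^2\le2K/d^2$.*

*Proof.* For the first claim, apply (3) with $\Phi=M=\Pi$ and $s=\infty$. It gives $W\Pi=J\Pi$ almost surely. In the notation of Appendix B, $H_t\le L^2c_t+\sigma^2/K$. The conclusions of Lemma 5 therefore hold, and Section B.3 gives the rates.

For the second claim, pad $\Pi$ with zero columns to reach $\ell=d$, and take $s=1$ and $k=K$. Since $\mathrm{rad}(\Pi)^2\le2$, the bound holds in expectation, and hence for some outcome. ∎

The guarantee of STL-FW for $|(W-J)\Pi|^2$ is $O(1/d)$. The corollary improves this to $O(K/d^2)$, and to zero when only the in-degree is constrained.

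### 6.2 Matching Centralized SGD

If $\tau^2=O(\sigma^2/n)$, the middle term of (2) is at most a constant times the geometric mean of the other two. D-SGD then has the rate of centralized SGD at every accuracy.

**Corollary 2.** *Let $F_i(\theta,(x,y))=\phi(\langle\theta,x\rangle,y)$, with $\|x\|\le1$, $|\partial_1\phi|\le1$ and $|\partial_1^2\phi|\le L$. Let $\nu$ be the spectrum of the pooled second-moment matrix of the inputs. However the data are split among the nodes, sample-aware D-SGD attains the centralized rate with $\sigma=1$ under the following budgets, where the constants depend on the decay.*

| Spectrum | In-degree only | Both degrees |
|---|---|---|
| $\nu_k=O(e^{-ak})$, $a>0$ | $O(\log n)$ | $O(\sqrt{n\log n})$ |
| $\nu_k=O(k^{-a})$, $a>1$ | $O(n^{1/a})$ | $O(n^{a/(2a-1)})$ |

*Proof.* The matrix in Assumption 4 is dominated by $\frac1n\sum_i\mathbb E\,\nabla F_i\nabla F_i^\top$, and hence by the pooled second moment. So that assumption holds with $B=2$.

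For $D=\infty$, $\Psi(\nu)$ is $O(e^{-ad})$ and $O(d^{-a})$ in the two cases. For $D=d$, it is $O(\log(2d)/d^2)$ and $O(d^{1/a-2})$. The stated budgets make these $O(1/n)$, and Theorem 1 applies. ∎

Dependence on the current samples is essential for a result of this kind under Assumption 4. Instance (ii) of Appendix C has identical nodes and noise of rank one. At accuracy $\sigma^2/(nL)$, for large $n$, it makes every data-aware sequence slower than centralized SGD by a factor $\Omega(\sqrt{n/d})$.

## 7 Conclusion

The benefit of topology learning for D-SGD is governed by the spectrum of the gradients. Up to constants, each in-neighbor cancels one direction, and the out-degree limits how exact the cancellation can be. Short sketches of the gradients are enough to reach this limit.

The results are minimax statements. We have not optimized the constants or run experiments, and the sample-aware level needs a round of coordination at every iteration. It remains open to find the optimal trade-off when only some links are available, and to compute the topology without gathering the sketches.

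# Appendix

## A Proof of Theorem 3

### A.1 Needed Lemmas

The covariance in the first lemma is due to Bansal and Garg (2017). We include a short proof.

**Lemma 1.** *Balancing steps exist.*

*Proof.* Let $\mathcal H\subset\mathbb R^A$ be the common kernel of the forms, so that $\dim\mathcal H\ge|A|/2$. We first find $U\succeq0$ of trace one, with range in $\mathcal H$, such that $U\preceq2\,\mathrm{diag}(U)$.

We have $\langle Y,2\,\mathrm{diag}(U)-U\rangle=\langle U,2\,\mathrm{diag}(Y)-Y\rangle$. By the minimax theorem, it suffices to find, for each $Y\succeq0$, a unit vector $v\in\mathcal H$ with $v^\top(2\,\mathrm{diag}(Y)-Y)v\ge0$. By continuity we may assume $Y\succ0$.

The matrix $\mathrm{diag}(Y)^{-1/2}\,Y\,\mathrm{diag}(Y)^{-1/2}$ has trace $|A|$, so fewer than $|A|/2$ of its eigenvalues exceed $2$. The quadratic form is therefore nonnegative on a subspace of dimension greater than $|A|/2$. This subspace meets $\mathcal H$ nontrivially, which gives $v$.

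Now write $U=\sum_rv_rv_r^\top$ with nonzero $v_r\in\mathcal H$. Let $\alpha_r,\alpha_r'>0$ be maximal such that $x+\alpha_rv_r$ and $x-\alpha_r'v_r$ lie in the box. Choose $r$ with probability proportional to $1/(\alpha_r\alpha_r')$. Move by $\alpha_rv_r$ with probability $\alpha_r'/(\alpha_r+\alpha_r')$, and by $-\alpha_r'v_r$ otherwise.

Given $r$, the move is centered and has covariance $\alpha_r\alpha_r'v_rv_r^\top$. Its overall covariance is thus a positive multiple of $U$. By maximality, some coordinate reaches an endpoint. ∎

**Lemma 2.** *Run adaptively chosen balancing steps from $x^0$ until a stopping time, in a box with side lengths $l_j$. Let $x$ be the final point. For any fixed vectors $u_j$,*

$$\mathbb E\Big\|\sum_j(x_j-x_j^0)u_j\Big\|^2\le\frac12\sum_{j\text{ alive at }x^0}l_j^2\|u_j\|^2.$$

*Proof.* There are at most $n$ steps, and they are martingale differences. Summing their covariance bounds shows that the left side is at most $2\sum_j\mathrm{Var}(x_j)\|u_j\|^2$. A variable confined to an interval of length $l_j$ has variance at most $l_j^2/4$. ∎

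### A.2 Proof of the Theorem

The case $n<2h$ is immediate, so assume $n\ge2h$.

**Block sizes.** At each depth the blocks sum to $\mathbf 1$. If $s<\infty$, their entries are multiples of $1/s$, so each node belongs to at most $s$ of them. In that case rounding stays inside $\prod_j[0,a_j]$, and moves only coordinates that were alive at the end of the split.

After the split, $\sum_{j:a_j>0}x_j/a_j=|\mathrm{supp}\,a|/2$. Thus at most half of the support has $x_j=a_j$, and at most half has $x_j=0$. Fewer than $2h$ coordinates are alive. Each child therefore has support of size at most $|\mathrm{supp}\,a|/2+2h$.

The mass of $x$ changes only in a last step with $|A|=1$, and then by at most $1$. By induction, a block at depth $r$ satisfies

$$|\mathrm{supp}\,a|\le n2^{-r}+4h,\qquad|m(a)-n2^{-r}|\le2.$$

Final blocks thus have support of size at most $8h$ and mass in $[h,4h+2]$.

**Claims 1 and 2.** Since $\sum_ao_{ia}=1$ and $\sum_io_{ia}=m(a)$, the matrix $W^\circ$ is a mixing matrix. Each unit interval overlaps at most two blocks, and each block overlaps at most $m(a)+2\le6h$ unit intervals. So $W^\circ$ has in-degree at most $16h$ and out-degree at most $6hs$. Multiplication by $Q$ increases these by a constant factor.

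The entries of $W^\circ$ are at most $1/h$, so its columns have squared norm at most $1/h$. Claim 2 follows from $W-J=(Q-J)W^\circ$ and $\|W^\circ\|_{\rm op}=1$.

**Claim 3.** We may assume $JM=0$, since centering $M$ changes neither side of (3). Let $V_r=\sum_a\|a^\top M\|^2$, where the sum is over the blocks at depth $r$. Row $i$ of $W^\circ M$ is $\sum_ao_{ia}\,a^\top M/m(a)$. By Jensen's inequality,

$$|(W-J)M|^2\le\frac14|W^\circ M|^2\le\frac1{4n}\sum_a\frac{\|a^\top M\|^2}{m(a)}\le\frac{V_R}{4nh}.$$

When $a$ is split, let $Y(a)=(x-a/2)^\top M$. The two children have sums $a^\top M/2\pm Y(a)$. Hence $V_0=0$ and

$$V_{r+1}=\tfrac12V_r+2\sum_a\|Y(a)\|^2.$$

It follows that

$$\mathbb E|(W-J)M|^2\le\frac1{nh}\max_{r<R}\ \mathbb E\sum_{a\text{ at depth }r}\|Y(a)\|^2.\tag{4}$$

Condition on the blocks at depth $r$. We divide the steps that form $Y(a)$ into three consecutive parts. Their second moments add by the martingale property, and we bound each with Lemma 2.

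- *The split.* These steps are orthogonal to $\varphi_0,\dots,\varphi_\ell$, so $M$ can be replaced by $(I-P_\ell)M$. Since $\sum_aa_j^2\le1$, the total over all blocks is at most $n\rho_\ell(M)/2$.
- *Rounding while $|A|\ge2k+2$.* Here $M$ can be replaced by $(I-P_k)M$. The sides have length at most $1/s$, and each node lies in at most $s$ blocks. The total is at most $n\rho_k(M)/(2s)$. If $k=0$, then $(I-P_0)M=M$ and this bound covers the whole rounding.
- *The rest of the rounding, for $k\ge1$.* At most $2k+1\le3k$ coordinates move in each of at most $2^{R-1}\le n/(4h)$ blocks. The total is at most $3nk\,\mathrm{rad}(M)^2/(8hs^2)$.

Inserting these bounds in (4) and using $h\ge\ell$ gives (3). ∎

## B Proof of Theorem 1

### B.1 Notations and Overview

Let $\Theta^t$, $G^t$, $\widehat G^t$ and $G(\theta)$ have rows $\theta_i^t$, $\nabla f_i(\theta_i^t)$, $\nabla F_i(\theta_i^t,Z_i^t)$ and $\nabla f_i(\theta)$, respectively. Set

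$$c_t=\mathbb E|(I-J)\Theta^t|^2,\qquad H_t=\mathbb E|(W^t-J)\widehat G^t|^2,\qquad v_t=\mathbb E\Big\|\frac1n\sum_i\nabla f_i(\theta_i^t)\Big\|^2.$$

Sums without limits run over $0\le t<T$.

Let $\mathrm{tail}_K(M)$ be the least mean squared distance from the rows of $M$ to an affine subspace of dimension at most $K$. It equals the sum of the eigenvalues, beyond the $K$-th, of the covariance of the rows.

Lemma 3 controls a topology designed from an inexact matrix. Lemma 4 reduces convergence to a bound on $\sum H_t$, which Lemma 5 provides. The degree bounds follow directly from Theorem 3.

### B.2 Needed Lemmas

**Lemma 3** (Sketching). *If $W$ is designed from $\widehat M$, then for every fixed $M$ and every $0\le K\le d$,*

$$\mathbb E|(W-J)M|^2\le\frac{4\,\mathrm{tail}_d(M)}d+\frac{4\,\mathrm{tail}_K(M)}D+\frac{K\,\mathrm{rad}(M)^2}{D^2}+\frac{10}d|\widehat M-M|^2.$$

*Now let $M$ and $\widehat M$ be random and determined before the design. Suppose that $\mathrm{rad}(M)\le2B$ and that $\mathbb E\,\mathrm{tail}_K(M)\le\sum_{k>K}\lambda_k$ for all $K$. Then*

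$$\mathbb E|(W-J)M|^2\le8\Psi(\lambda)+\frac{10}d\,\mathbb E|\widehat M-M|^2.\tag{5}$$

*Proof.* We first show that $\mathbb E\rho_{2K+1}(\widehat M)\le2\,\mathrm{tail}_K(\widehat M)$ for $1\le K\le d$, by the argument of Halko et al. (2011). Padding with zero columns, we may assume $q\ge d$.

Let $X=(I-J)\widehat M$, let $V$ hold its top $K$ right singular vectors, and let $X'=X-XVV^\top$. Let $\Omega'$ consist of the first $2K+1$ columns of $\Omega$, and set $\Gamma=V^\top\Omega'$. Almost surely $\Gamma\Gamma^\dagger=I$, so

$$X-X\Omega'\Gamma^\dagger V^\top=X'-X'\Omega'\Gamma^\dagger V^\top.$$

The columns of $X\Omega'$ lie in the range of $P_{2K+1}$. Hence the squared norm $|\cdot|^2$ of the left side is at least $\rho_{2K+1}(\widehat M)$.

The two terms on the right are orthogonal, and $X'\Omega'$ is independent of $\Gamma$. The expected squared norm is therefore $|X'|^2(1+\mathbb E\|\Gamma^\dagger\|_F^2)$. For a $K\times(2K+1)$ Gaussian matrix, the inverse Wishart mean is $\mathbb E(\Gamma\Gamma^\top)^{-1}=I/K$. So $\mathbb E\|\Gamma^\dagger\|_F^2=1$, which proves the claim.

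Both $\sqrt{\rho_k}$ and $\sqrt{\mathrm{tail}_K}$ are distances to sets, and so are $1$-Lipschitz for $|\cdot|$. With $\delta=|\widehat M-M|$, this gives

$$\mathbb E\rho_{2K+1}(M)\le4\,\mathrm{tail}_K(\widehat M)+2\delta^2\le8\,\mathrm{tail}_K(M)+10\delta^2.$$

Also $\rho_0(M)=\mathrm{tail}_0(M)$. Apply (3) with $k=2K+1\le3K$, or with $k=0$ if $K=0$. Since $\ell\ge2d$ and $\ell s\ge2D$, the first statement follows.

For (5), let $K$ be the number of indices $k\le d$ with $\lambda_k>B^2/D$, taking $K=0$ if $B$ or $D$ is infinite. Then $\frac1D\sum_{k>K}\lambda_k+KB^2/D^2\le\Psi(\lambda)$. Taking expectations in the first statement concludes the proof. ∎

The descent inequalities in the next lemma are standard (Koloskova et al., 2020; Le Bars et al., 2023).

**Lemma 4** (Consensus and descent). *We have $\sum c_t\le4\eta^2\sum H_t$. Moreover,*

$$\sum\mathrm{err}_t\le\frac{r_0}\eta+\frac{\eta\sigma^2T}n+2L\sum c_t\qquad\text{(convex)},$$

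$$\sum\mathrm{err}_t\le\frac{2f_0}\eta+\frac{L\eta\sigma^2T}n+L^2\sum c_t\qquad\text{(non-convex)}.$$

*Proof.* We have $(I-J)\Theta^{t+1}=(W^t-J)\big((I-J)\Theta^t-\eta\widehat G^t\big)$. Thus $c_{t+1}\le c_t/2+2\eta^2H_t$. Since $c_0=0$, summing gives the first claim.

Whatever $W^t$ is, $\bar\theta^{t+1}=\bar\theta^t-\frac\eta n\sum_i\nabla F_i(\theta_i^t,Z_i^t)$. Given the past, this averaged gradient has mean $\bar g=\frac1n\sum_i\nabla f_i(\theta_i^t)$ and variance at most $\sigma^2/n$. By smoothness, $\mathbb E\|\bar g-\nabla f(\bar\theta^t)\|^2\le L^2c_t$.

In the convex case, convexity and smoothness give

$$\langle\bar\theta^t-\theta^\star,\nabla f_i(\theta_i^t)\rangle\ge f_i(\bar\theta^t)-f_i(\theta^\star)-\tfrac L2\|\theta_i^t-\bar\theta^t\|^2,\qquad v_t\le2L^2c_t+4L\,\mathrm{err}_t.$$

Expanding the square and using $\eta L\le1/4$, we obtain

$$\mathbb E\|\bar\theta^{t+1}-\theta^\star\|^2\le\mathbb E\|\bar\theta^t-\theta^\star\|^2-\eta\,\mathrm{err}_t+2\eta Lc_t+\eta^2\sigma^2/n.$$

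In the non-convex case, smoothness and the identity $2\langle\nabla f,\bar g\rangle=\|\nabla f\|^2+\|\bar g\|^2-\|\nabla f-\bar g\|^2$ give

$$\mathbb Ef(\bar\theta^{t+1})\le\mathbb Ef(\bar\theta^t)-\tfrac\eta2\,\mathrm{err}_t+\tfrac\eta2L^2c_t+\frac{L\eta^2\sigma^2}{2n}.$$

Both inequalities telescope. ∎

**Lemma 5** (Realized heterogeneity). *At each level, with $N=\lfloor(100\eta L)^{-2}\rfloor$,*

$$\sum H_t\le21\tau^2T+82L^2\sum c_t+164L\sum\mathrm{err}_t\qquad\text{(convex)},$$

$$\sum H_t\le22\tau^2T+22NL^2\sum c_t+4\eta^2L^2N^2\sum v_t\qquad\text{(non-convex)}.$$

*Proof.* Define an anchor $y_t$. In the convex case, $y_t=\theta^\star$. In the non-convex case, $y_t=\bar\theta^u$ at the data-aware level, where $u$ is the probe time, and $y_t=\bar\theta^t$ at the other levels. Let $e_t=\mathbb E|G^t-G(y_t)|^2$. Then

$$e_t\le2L^2c_t+4L\,\mathrm{err}_t\ \text{ in the convex case},\qquad e_t\le L^2c_t\ \text{ if }y_t=\bar\theta^t.\tag{6}$$

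The second bound is smoothness. The first also uses

$$\|\nabla f_i(\theta)-\nabla f_i(\theta^\star)\|^2\le2L\big(f_i(\theta)-f_i(\theta^\star)-\langle\nabla f_i(\theta^\star),\theta-\theta^\star\rangle\big),$$

averaged over $i$, together with $\nabla f(\theta^\star)=0$.

*Sample-aware level.* Let $M$ have rows $\nabla F_i(y_t,Z_i^t)$, so that $\mathrm{rad}(M)\le2B$. Consider the affine subspace through $\nabla f(y_t)$ spanned by the top $K$ eigenvectors in Assumption 4. It shows that $\mathbb E\,\mathrm{tail}_K(M)\le\sum_{k>K}\nu_k$. By (5),

$$H_t\le8\tau^2+10\,\mathbb E|\widehat G^t-M|^2.$$

The last expectation satisfies the bounds (6), by the same argument applied to each $F_i(\cdot,Z_i^t)$. Both claims follow.

At the other two levels, $W^t$ is chosen before $Z^t$. The rows of $\widehat G^t-G^t$ are then conditionally independent and centered. Claim 2 of Theorem 3 gives

$$H_t\le2\,\mathbb E|(W^t-J)G(y_t)|^2+e_t+\sigma^2/d.\tag{7}$$

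*Oblivious level.* By (3) with $k=0$, the expectation in (7) is at most $\sum_k\lambda_k/d$. So $H_t\le2\tau^2+e_t$, and (6) gives both claims.

*Data-aware level.* Let $u(t)$ be the probe time in use at time $t$. It is independent of the trajectory up to the start of the epoch, and $y_{u(t)}=y_t$. The probe matrix therefore has mean squared distance at most $\sigma^2+\mathbb E\,e_{u(t)}$ from $G(y_t)$. By (5) and (7),

$$H_t\le21\tau^2+20\,\mathbb E\,e_{u(t)}+e_t.$$

In the convex case, each time serves as a probe for at most two iterations in expectation. So $\sum\mathbb E\,e_{u(t)}\le2\sum e_t$, and (6) gives the claim.

In the non-convex case, (6) gives $\sum e_{u(t)}\le NL^2\sum c_t$. Also

$$e_t\le2L^2c_t+2L^2\,\mathbb E\|\bar\theta^t-\bar\theta^{u(t)}\|^2.$$

Separating the mean gradients from the martingale noise,

$$\mathbb E\|\bar\theta^t-\bar\theta^{u(t)}\|^2\le2\eta^2N\sum_{u(t)\le r<t}v_r+2\eta^2N\sigma^2/n.$$

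Summing over $t$ yields

$$\sum e_t\le2L^2\sum c_t+4\eta^2L^2N^2\sum v_t+4\eta^2L^2NT\sigma^2/n.$$

The last term is at most $\tau^2T$, because $\eta^2L^2N\le10^{-4}$ and $\sigma^2/n\le\sigma^2/d\le\tau^2$. ∎

### B.3 Final Rates

**Convex case.** Combine $\sum c_t\le4\eta^2\sum H_t$ with Lemma 5 and $\eta^2L^2\le10^{-4}$. Moving the terms in $c_t$ to the left gives

$$L\sum c_t\le90L\eta^2\tau^2T+0.07\sum\mathrm{err}_t.$$

By Lemma 4,

$$\frac1T\sum\mathrm{err}_t\le C\Big(\frac{r_0}{\eta T}+\frac{\eta\sigma^2}n+L\eta^2\tau^2\Big).$$

Take $\eta=c\min\{1/L,\ n\varepsilon/\sigma^2,\ \sqrt{\varepsilon/L}/\tau\}$. The last two terms then contribute at most $\varepsilon/2$, and $r_0/(\eta\varepsilon)$ is of order $T^\star$. There are at most $2+\log_2T$ epochs.

**Non-convex case.** Using $v_t\le2\,\mathrm{err}_t+2L^2c_t$ and $\eta^2L^2N\le10^{-4}$, the same computation gives

$$L^2\sum c_t\le90L^2\eta^2\tau^2T+10^{-6}\sum\mathrm{err}_t.$$

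By Lemma 4,

$$\frac1T\sum\mathrm{err}_t\le C\Big(\frac{f_0}{\eta T}+\frac{L\eta\sigma^2}n+L^2\eta^2\tau^2\Big).$$

Take $\eta=(c/L)\min\{1,\ n\varepsilon/\sigma^2,\ \sqrt\varepsilon/\tau\}$. Again the last two terms contribute at most $\varepsilon/2$, and $f_0/(\eta\varepsilon)$ is of order $T^\star$. The number of epochs is

$$\lceil T/N\rceil=O(1+\eta L^2f_0/\varepsilon)=O(1+nLf_0/\sigma^2).\qquad∎$$

## C Proof of Theorem 2

### C.1 From Neighborhood Heterogeneity to Slow Convergence

We build an objective on which disagreement in any direction pushes the average iterate in one fixed direction, so that changing the topology cannot cancel its effect. Glasgow et al. (2022) use a one-dimensional jump in curvature to bias Local SGD. The cone below plays that role for all directions at once.

Let $\mathrm{proj}$ be the projection onto the cone $\{(x,y):\|x\|\le y\}$, and define

$$\psi(v)=\tfrac L8\big(\|v\|^2+\|\mathrm{proj}\,v\|^2\big),\qquad\nabla\psi(v)=\tfrac L4(v+\mathrm{proj}\,v).$$

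The function $\psi$ is $L/4$-strongly convex and $L/2$-smooth. The projection of $(x,y)$ is $(x,y)$ if $\|x\|\le y$, is $0$ if $\|x\|\le-y$, and is $\frac{\|x\|+y}2(x/\|x\|,1)$ otherwise. In every case,

$$\mathrm{proj}(x,y)=(\alpha x,y')\quad\text{with }0\le\alpha\le1\text{ and }y'\ge(\|x\|+y)/2.\tag{8}$$

For $\theta=(x,y,w,z)$, with vectors $x,w$ and scalars $y,z$, set

$$F_i(\theta,(\xi_i,\chi_i))=\psi(x,\beta y)+\langle g_i+\xi_i,x\rangle+\frac\kappa2\|w\|^2+\langle\chi_i,w\rangle+\frac\mu2z^2,\qquad\kappa=\frac{3\beta^2L}8.$$

Here $\sum_ig_i=0$, the noises are centered, and $\mathbb E\|\chi_i\|^2=\sigma_w^2$. The starting point is $(0,0,0,z_0)$. The parameters are as follows.

- *Convex case:* $z_0^2=r_0$ and $\mu=32\varepsilon/r_0$, with $\beta>0$ chosen so that $\kappa=\mu$.
- *Non-convex case:* $\mu=8\varepsilon/f_0$, $z_0^2=2f_0/\mu$ and $\beta=1$.

In both cases $\mu\le L/8$, $\mu\le\kappa$ and $\beta\le1$. Each $F_i$ is convex and $L$-smooth, and $f$ attains its minimum $0$ at the origin. At every $\theta$, we have $\nabla f_i-\nabla f=(g_i,0,0,0)$.

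**Lemma 6.** *Let the $g_i$ be fixed or random, and let the stepsizes be as in Theorem 2. Suppose that for every $r$,*

$$\mathbb E\,\frac1n\sum_i\Big\|\sum_jW^r_{ij}(g_j+\xi_j^r)\Big\|\ge\tau_1.\tag{9}$$

*If $\mathrm{err}_t\le\varepsilon$, then $t\ge cT^\star$, where $T^\star$ is evaluated with $\sigma_w$ and $\tau_1$ in place of $\sigma$ and $\tau$.*

*Proof.* Set $a_r=\mathbb E\frac1n\sum_i\|x_i^r\|$, $u_r=-\beta\,\mathbb E\bar y^r$ and $\gamma_r=\kappa\eta_r\le3/4$.

By (8) and $\eta_r\le2/L$, the gradient step on $\psi$ multiplies each $x_j^r$ by a number in $[0,1]$. The triangle inequality, the column sums of $W^r$ and (9) then give

$$a_r+a_{r+1}\ge\eta_r\tau_1.\tag{10}$$

By (8) again, $\partial_yF_i\ge\frac{\beta L}8(3\beta y+\|x\|)$. Since mixing preserves averages,

$$u_{r+1}\ge(1-\gamma_r)u_r+\gamma_ra_r/3.$$

Define $\omega_r=\gamma_r\prod_{r<j<t}(1-\gamma_j)$ and $S=\sum_{1\le r<t}\omega_r^2$. Unrolling the recursion gives $u_t\ge\frac13\sum_{r<t}\omega_ra_r$.

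The stepsizes are nonincreasing, so $\omega_r\le4\omega_{r-1}$ and $\eta_{r-1}\ge\omega_r/\kappa$. With (10), we obtain

$$u_t\ge\frac1{15}\sum_{1\le r<t}\omega_r(a_{r-1}+a_r)\ge\frac{\tau_1S}{15\kappa}.\tag{11}$$

The averages $\bar w^t$ and $\bar z^t$ follow linear recursions that do not involve the topology. They satisfy

$$\mathbb E\|\bar w^t\|^2\ge\frac{\sigma_w^2S}{n\kappa^2},\qquad\bar z^t=p_tz_0,\qquad p_t=\prod_{r<t}(1-\mu\eta_r).\tag{12}$$

In both cases, the coordinate $z$ contributes $16\varepsilon p_t^2$ to $\mathrm{err}_t$, so $p_t\le1/4$. Since $\mu\eta_0\le1/4$ and $\kappa\ge\mu$, it follows that

$$\mu\sum_{r<t}\eta_r\ge\frac34,\qquad\prod_{1\le r<t}(1-\gamma_r)\le\frac13.\tag{13}$$

*Convex case.* By (13), $t\ge3L/(8\mu)$ and $\sum_{1\le r<t}\omega_r\ge2/3$. The Cauchy–Schwarz inequality gives $S\ge1/(4t)$. Using (11), (12) and Jensen's inequality,

$$\varepsilon\ge\frac L8u_t^2+\frac\mu2\,\mathbb E\|\bar w^t\|^2\ge\frac L8\Big(\frac{\tau_1}{60\mu t}\Big)^2+\frac{\sigma_w^2}{8n\mu t}.$$

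As $\mu=32\varepsilon/r_0$, the time $t$ is at least a constant times each of the three terms of $T^\star$.

*Non-convex case.* With constant $\gamma=\kappa\eta$, (13) gives

$$S=\gamma\,\frac{1-(1-\gamma)^{2(t-1)}}{2-\gamma}\ge\frac\gamma4.$$

Strong convexity gives $\|\nabla\psi(v)\|\ge\frac L4\|v\|$. Therefore

$$\varepsilon\ge\Big(\frac L4u_t\Big)^2+\kappa^2\,\mathbb E\|\bar w^t\|^2\ge\Big(\frac{L\eta\tau_1}{240}\Big)^2+\frac{3L\eta\sigma_w^2}{32n}.$$

Hence $\eta\le(C/L)\min\{1,\ \sqrt\varepsilon/\tau_1,\ n\varepsilon/\sigma_w^2\}$. The bound $t\ge3/(4\mu\eta)$ from (13) concludes the proof. ∎

### C.2 The Hard Instances

Call a row *short* if it has at most $d/4$ nonzero entries. At least half of the rows of each $W^t$ are short, and a short row has squared norm at least $4/d$. Let $\mathbf e_k$ denote the standard basis vectors. We use two elementary facts.

**(F1)** For independent signs $\epsilon_j$ and fixed vectors $b_j$,

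$$\mathbb E\Big\|\sum_j\epsilon_jb_j\Big\|\ge\Big(\frac13\sum_j\|b_j\|^2\Big)^{1/2}.$$

Indeed, the fourth moment is at most three times the square of the second, and Hölder's inequality applies.

**(F2)** For a probability vector $p$ on $\{1,\dots,n\}$, the nodes can be given labels $k(j)$ whose frequencies satisfy $\hat p_k\le2p_k$. Indeed, $\sum_k\lfloor2np_k\rfloor\ge n$.

In each instance below, any of $g$, $\xi$, $\chi$ that is not specified is zero.

**(i) The statistical term.** At the first two levels, let $\chi_i=\pm\sigma$. At the third, let $\chi_i$ have independent coordinates $\pm\sqrt{\nu_k}$. The assumptions hold and $\sigma_w=\sigma$.

**(ii) Noise, at the first two levels.** Let $\xi_j^t=\pm\sigma\mathbf e_1$, with independent signs. These are independent of $W^t$. Applying (F1) to the short rows gives (9) with $\tau_1^2=\sigma^2/(3d)$.

**(iii) The whole trace, at the oblivious level.** Let $\Lambda=\sum_k\lambda_k>0$ and $b^2=\Lambda/4$. Apply (F2) to $p=\lambda/\Lambda$. Draw independent signs once, and set

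$$g_j=b\,\epsilon_j\mathbf e_{k(j)}-\frac bn\sum_i\epsilon_i\mathbf e_{k(i)}.$$

For every choice of signs, the covariance is at most $b^2\,\mathrm{diag}(\hat p)\preceq\mathrm{diag}(\lambda)$, and $\|g_j\|\le2b\le B$.

We have $\sum_jW_{ij}g_j=b\sum_j(W_{ij}-1/n)\epsilon_j\mathbf e_{k(j)}$. For a short row, $\sum_j(W_{ij}-1/n)^2\ge4/d-1/n\ge3/d$. The matrices are independent of the signs, so (F1) gives $\tau_1^2=\Lambda/(16d)$.

**(iv) The tail, for arbitrary topologies.** Let $\Lambda=\sum_{k>d}\lambda_k>0$ and $\lambda_k'=\min\{\lambda_k,\Lambda/d\}$. Then $\sum_k\lambda_k'\ge\Lambda$. Indeed, if $\lambda_d\ge\Lambda/d$, the first $d$ terms sum to $\Lambda$, and otherwise the terms beyond $d$ are unchanged. Normalizing $\lambda'$ gives a probability vector with $p_k\le\min\{\lambda_k/\Lambda,1/d\}$.

Apply (F2), and set $g_j=b(\mathbf e_{k(j)}-\hat p)$ with $b^2=\Lambda/2$. The covariance is at most $b^2\,\mathrm{diag}(\hat p)\preceq\mathrm{diag}(\lambda)$, and $\|g_j\|^2\le\Lambda\le B^2$.

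A short row produces $b(\pi-\hat p)$, where $\pi$ is a probability vector supported on at most $d/4$ labels. These labels have total $\hat p$-mass at most $1/2$. By the Cauchy–Schwarz inequality, $\|\pi-\hat p\|\ge1/\sqrt d$. Thus (9) holds with $\tau_1^2=\Lambda/(8d)$.

At the sample-aware level, define $\Lambda$, $b$ and $p$ from $\nu$ instead. Take $g=0$ and $\xi_j^t=b(\mathbf e_k-p)$, with $k$ drawn independently from $p$ for each $j$ and $t$. Assumptions 2 and 4 hold. The same bound on short rows holds for every outcome, with $p$ in place of $\hat p$.

**(v) Rare classes, for arbitrary topologies and $D\le n$.** Let $m=\lfloor n/D\rfloor$ and $\alpha=m/n\in[1/(2D),1/D]$. Since $d\le D$, there are disjoint sets $S_1,\dots,S_d$ of $m$ nodes each. Set

$$g_j=\sum_{k\le d}b_k\big(\mathbf 1\{j\in S_k\}-\alpha\big)\mathbf e_k,\qquad b_k^2=\min\{D\lambda_k,B^2\}.$$

The covariance is at most $\mathrm{diag}(\alpha b_k^2)\preceq\mathrm{diag}(\lambda)$. Since $d\alpha\le1$, we have $\|g_j\|\le B$.

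Each set $S_k$ is read by at most $mD/2\le n/2$ rows. In every other row, coordinate $k$ of $\sum_jW_{ij}g_j$ equals $-\alpha b_k$.

Let $E=\alpha^2\sum_kb_k^2$, and let $E_i\le E$ be the part of this sum over the sets that row $i$ misses. The average of the $E_i$ is at least $E/2$. Row $i$ has norm at least $\sqrt{E_i}\ge E_i/\sqrt E$, so the average norm is at least $\sqrt E/2$. Thus (9) holds with

$$\tau_1^2=\frac1{16}\sum_{k\le d}\min\Big\{\frac{\lambda_k}D,\frac{B^2}{D^2}\Big\}.$$

This instance has no noise, so it also serves at the sample-aware level, with $\nu$ in place of $\lambda$.

**Conclusion.** At each level, $\tau^2$ is a sum of at most three terms. For each nonzero term, one of the instances (ii)–(v) has $\tau_1^2$ at least $1/16$ of that term. So one of them has $\tau_1^2\ge\tau^2/48$. Choose this instance if the second term of $T^\star$ exceeds the first, and choose instance (i) otherwise. Lemma 6 then proves Theorem 2. ∎
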